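# SHARP ERROR ESTIMATES FOR REGULARIZATION AND PENALIZATION OF TAME STOCHASTIC MPECS UNDER JOINT LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized and penalized formulations are analyzed for mathematical programs with equilibrium constraints (MPECs) that depend on a random vector with a bounded, compactly supported density. The data are assumed to be twice continuously differentiable and tame (for example, semialgebraic or analytic) and to satisfy a boundedness condition. The active constraint gradients need be independent only when the random parameters are counted as variables, so individual scenarios may be degenerate. The expected error of the Scholtes regularization in the global optimal value is shown to be $O(t\log(1/t))$. If the optimal value is also Lipschitz in the random vector, the penalty formulation has expected error $O(\rho^{-2})$, and a single bound on the expected complementarity gives error $O(t^{2/3})$. If, further, all scenarios are solvable and the linear costs are random, the expected distance between regularized and exact global solutions is $O(t^{3/4})$, with no second-order condition. Examples show that none of these exponents can be improved and that the logarithm is necessary.

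**Key words.** Complementarity Constraints, Stochastic Programming, Regularization, Exact Penalty, O-minimal Structures

## 1. Introduction.

We study two-stage stochastic programs whose second stage is the MPEC

$$
\min_{x,z}\ f\quad\text{subject to}\quad z\in Z,\quad g\ge0,\quad h=0,\quad 0\le G\perp H\ge0. \tag{1.1}
$$

The functions $f,g,h,G,H$ depend on the second-stage variables $x\in\mathbb R^n$ and $z\in Z$, on a first-stage decision $\theta\in\Theta$, and on a random vector $\omega\in\mathbb R^k$, $k\ge1$. They are twice differentiable in $(x,\omega)$, and they and these derivatives are continuous in all arguments. The functions $G$ and $H$ have $m$ components. The sets $Z$ and $\Theta$ are compact, and any of $x,z,\theta$ may be absent. The vector $\omega$ has a bounded density $p$ supported in a compact box $W$.

We allow a scenario to be abandoned at a fixed cost $\bar f$, so that infeasibility causes no difficulty. Thus $v_0(\theta,\omega)$ denotes the smaller of $\bar f$ and the optimal value of (1.1). Given a continuous cost $f_1$, the first-stage problem is

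$$
\min_{\theta\in\Theta}\ Q_0(\theta)\stackrel{\rm def}{=}f_1(\theta)+\mathbb E\,v_0(\theta,\omega). \tag{1.2}
$$

The regularization of Scholtes [16] and the complementarity penalty replace (1.1) by

$$
\text{Reg}(t):\quad \min\ f\quad\text{subject to}\quad z\in Z,\ g\ge0,\ h=0,\ G\ge0,\ H\ge0,\ G_iH_i\le t\ \text{ for all } i, \tag{1.3}
$$

$$
\text{PF}(\rho):\quad \min\ f+\rho\,G^TH\quad\text{subject to}\quad z\in Z,\ g\ge0,\ h=0,\ G\ge0,\ H\ge0. \tag{1.4}
$$

Their optimal values, again capped at $\bar f$, are denoted by $v_t$ and $v^{\rm PF}_\rho$. We obtain $Q_t$ by putting $v_t$ in place of $v_0$ in (1.2).

For a single MPEC, the accuracy of these schemes was analyzed by Ralph and Wright [15]. Near a strongly stationary point satisfying a constraint qualification and a second-order condition, they find solutions of Reg($t$) within $O(t^{1/2})$ or $O(t)$, depending on the conditions used. They also show that PF($\rho$) is exact for large $\rho$.

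These results cannot simply be averaged over scenarios. The multipliers and the penalty threshold in [15, (3.5) and (5.3)] are obtained by dividing by the inactive member of a complementary pair, and they can blow up where the active set changes. In the problem of maximizing $x$ subject to $0\le x\perp x-\omega\ge0$, they behave like $1/|\omega|$, which is not integrable. One can argue instead from the distance between the relaxed and exact feasible sets. That distance is of order $t^{1/2}$ even in regular cases (see [15, Lemma A.2] and [4]). This route gives $O(t^{1/2})$ for values and, under quadratic growth, $O(t^{1/4})$ for solutions.

In this paper we find the true rates. Assumptions 1–3 of Section 2 require boundedness, tame data, and independence of the active constraint gradients *with respect to $(x,\omega)$ jointly*. The last condition holds automatically for a complementarity problem with a random right-hand side, and for a bilevel program whose follower has random linear costs and right-hand sides. It allows individual scenarios to violate the usual constraint qualifications, and it allows $v_0$ to be discontinuous.

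Our main result, Theorem 3.1, is that under Assumptions 1–3,

$$
\sup_{\theta\in\Theta}\ \mathbb E\,[v_0-v_t]=O(t\log(1/t)).
$$

This is the order of the *area* of the region $\{(u,w)\in[0,1]^2: uw\le t\}$, whose width is of order $t^{1/2}$.

Section 3.2 deduces estimates for first-stage solutions under quadratic growth. Section 3.3 treats second-stage solutions when, in addition, $v_0$ is Lipschitz in $\omega$ (Assumption 4), no scenario is abandoned, and the linear costs are random. Their expected error is $O(t^{3/4})$, and the exponent $3/4$ is optimal. Section 3.4 extends the value estimate to sampled problems and, with a small loss and without the variables $z$, to $C^\infty$ data that are not tame.

Sections 4 and 5 treat PF($\rho$) and the formulation with the single constraint $\mathbb E\,G^TH\le t$. The expected errors in the optimal value have the following orders, each of which is attained by an example.

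| Formulation | Assumptions 1–3 | Assumptions 1–4 |
|---|---|---|
| Reg($t$) | $t\log(1/t)$ | $t\log(1/t)$ |
| PF($\rho$) | $\rho^{-1}\log\rho$ | $\rho^{-2}$ |
| $\mathbb E\,G^TH\le t$ | $(t\log(1/t))^{1/2}$ | $t^{2/3}$ |

The proofs start from one observation. A pair $(u,w)\ge0$ with $uw\le t$ may be at distance $t^{1/2}$ from complementarity, but it is the mean of a random complementary pair with variance at most $2t$. Joint independence lets us carry out this rounding by moving the decision and the scenario together. A relaxed solution can therefore lie far from the epigraph of $v_0$ only where the boundary of the epigraph is singular or strongly curved. We show that each dyadic scale of curvature contributes a volume $O(t)$.

Stochastic MPECs are discussed by Patriksson and Wynter [12] and Shapiro and Xu [18]. The closest work to ours is that of Liu, Xu, and Lin [9], who analyze the stability of values, solutions, and stationary points of the two-stage problem under (1.3), using constraint qualifications for the individual scenarios. Smoothing and penalty methods are studied by Lin, Chen, and Fukushima [8] and Liu, Xu, and Ye [10]. For deterministic problems, Shikhman and Lämmel [19] refine the local theory of Reg($t$), and [11, 13] document its practical importance. Scholtes and Stöhr [17] prove that MPEC-LICQ is generic. Example 3 below shows that regularity of almost every scenario does not imply our estimates. We are not aware of an earlier rate better than $t^{1/2}$ in the present generality.

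Several of our tools are borrowed. Randomized rounding comes from integer programming [14]. The negative curvature of the product $uw$ also underlies the second-order analysis of penalty methods in [1, 7]. The covering estimates, and the use of Taylor polynomials in Section 3.4, come from Yomdin [20] and Yomdin and Comte [21].

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(y,s)$ is a closed ball. The letter $C$ denotes a constant that may change from line to line. It depends on the problem, but not on $\theta$, $\omega$, $t$, $\rho$, the scales $s$ and $\tau$, or the sample size. Estimates are asserted for all sufficiently small $t>0$ and all sufficiently large $\rho$.

## 2. Assumptions and Background.

We state the assumptions in Section 2.1, recall some facts about tame sets in Section 2.2, and describe the rounding construction in Section 2.3.

### 2.1. Assumptions.

For $t\in[0,\infty]$, define

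$$
\mathcal F_t\stackrel{\rm def}{=}\{(x,z,\theta,\omega)\in\mathbb R^n\times Z\times\Theta\times W:\ g\ge0,\ h=0,\ G\ge0,\ H\ge0,\ G^TH\le t\}.
$$

**ASSUMPTION 1.** *The set $\mathcal F_{\bar t}$ is bounded for some $\bar t>0$, and $f\ge\underline f$ on $\mathcal F_\infty$ for some $\underline f<\bar f$.*

We write $\Delta=\bar f-\underline f$.

**ASSUMPTION 2** (joint LICQ). *At every point of $\mathcal F_0$, the gradients with respect to $(x,\omega)$ of the vanishing components of $g,h,G,H$ are linearly independent.*

**ASSUMPTION 3** (tameness). *The sets $Z$ and $\Theta$, and the restrictions of $f,g,h,G,H$ to each set $\{\|(x,\omega)\|\le R\}$, are definable in a common o-minimal structure on the real field.*

This holds, for instance, if $Z$ and $\Theta$ are semialgebraic and the functions are semialgebraic or real analytic [6]. The next assumption is used only where stated.

**ASSUMPTION 4.** *There are $L,\epsilon_0>0$ such that $|v_0(\theta,\omega)-v_0(\theta,\tilde\omega)|\le L\|\omega-\tilde\omega\|$ whenever $\theta\in\Theta$, $\omega\in W$, and $\|\omega-\tilde\omega\|\le\epsilon_0$.*

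Assumption 2 holds in each of the following models, because the constraint Jacobian contains a square block triangular matrix with identity blocks on its diagonal.

(i) The constraints are $z\in Z$ and $0\le x\perp F(x,z,\theta)+q\ge0$, where $q$ is part of $\omega$. No monotonicity is needed. If $F$ is uniformly strongly monotone in $x$ and $f$ is bounded below, then Assumptions 1 and 4 also hold.

(ii) The constraints are $z\in Z$ and the KKT conditions of a follower whose linear cost vector and right-hand side are part of $\omega$. Here $x$ is the follower's multiplier. The second-stage decisions of both players form $z$, and $Z$ may include coupling constraints.

(iii) The functions $G$ and $H$ of an arbitrary MPEC are shifted by a random vector in $\mathbb R^{2m}$. Here all variables are placed in $z$ and all ordinary constraints in $Z$.

### 2.2. Definable Families.

A *definable family* is the collection of fibers of one definable set or function. We use the following facts.

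**(T1)** Sets and functions obtained from definable families by first-order formulas again form definable families, and definable selections exist. Definable sets and functions are piecewise $C^2$, with finitely many pieces. The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. The frontier $\operatorname{fr}A=\operatorname{cl}A\setminus A$ of a nonempty definable set has smaller dimension than $A$. The number of connected components is bounded within a family. See [5, 6].

**(T2)** For a definable family of sets $A$ of dimension at most $e$, there is $C$ such that $A\cap B(y,s)$ can be covered by $C(s/r)^e$ balls of radius $r$, for all $y$ and $0<r\le s$. See [21, Chapter 5].

**(T3)** For a definable family of bounded functions $\beta$ on subsets of a fixed ball, the restriction of $\beta$ to a line parallel to the $i$th axis has a bounded number of continuous monotone pieces [5]. Hence the integral of $|\partial_i\beta|$ along the line is at most $C$ times the supremum of $|\beta|$ on that line. By Fubini's theorem, $\int\|\nabla\beta\|\le C\sup|\beta|$.

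### 2.3. Rounding.

**DEFINITION 2.1.** *Let $\Omega\subset\mathbb R^d$ and $\tau\in(0,1]$. A point $y$ is* $\tau$-roundable into $\Omega$ *if, for every $s\in[\sqrt\tau,1]$, there are a connected set $P\subset\Omega\cap B(y,s)$ and a random point $Y$ with finitely many values in $P$ such that*

$$
\|\mathbb EY-y\|\le\tau/s,\qquad \mathbb E\|Y-y\|^2\le\tau. \tag{2.1}
$$

Such a point satisfies $\operatorname{dist}(y,\Omega)\le\sqrt\tau$.

For a radius $R$, let $X_\theta$ be the compact set of points $(x,z,\theta,\omega)$ that have the given $\theta$, are feasible for (1.1), and satisfy $\|(x,\omega)\|\le R$. We do not require $\omega\in W$ here.

**LEMMA 2.2.** *Suppose that Assumptions 1 and 2 hold, and let $\Phi(x,z,\theta,\omega)\in\mathbb R^d$ have the smoothness required of the data. Then there are $R$ and $C$ such that, for all small $t>0$ and all $(x,z,\theta,\omega)\in\mathcal F_t$, the point $\Phi(x,z,\theta,\omega)$ is $Ct$-roundable into $\Phi(X_\theta)$.*

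*Proof.* Fix a point of $\mathcal F_0$. Complete the constraint functions that vanish there, by affine functions of $(x,\omega)$, to a vector $\chi\in\mathbb R^{n+k}$ that vanishes at the point and has a nonsingular Jacobian in $(x,\omega)$. By the inverse function theorem, for some $\epsilon\in(0,1]$ and all nearby $(z,\theta)$, there is an inverse $(x,\omega)=\Psi(\chi;z,\theta)$ on $[-\epsilon,\epsilon]^{n+k}$. Its first and second derivatives in $\chi$ are uniformly bounded. We can assume that the remaining constraint functions are bounded below on its range by a positive constant. We call this a *chart*.

The compact sets $\mathcal F_t$ decrease to $\mathcal F_0$, so finitely many charts cover $\mathcal F_t$ for small $t$. Choose $R$ to bound their ranges. In each chart, the points feasible for (1.1) have coordinates in a finite union of boxes $\mathcal C$, which does not depend on $(z,\theta)$.

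Let $\chi$ be the coordinates of a point of $\mathcal F_t$, and let $s'\in(0,\epsilon]$. We keep $z$ and $\theta$ fixed and change only the coordinates belonging to the pairs $(u,w)=(G_i,H_i)$, as follows.

(a) If only one member of the pair is a coordinate, set it to zero. The other member is bounded away from zero, so the change is at most $Cuw$.

(b) If both are coordinates and $u+w\ge s'$, set the smaller to zero. The change is at most $2uw/s'$, and its square is at most $uw$.

(c) If both are coordinates and $0<u+w<s'$, replace the pair by $(u+w,0)$ with probability $u/(u+w)$, and by $(0,u+w)$ otherwise. The mean is $(u,w)$, and the mean squared change is $2uw$.

Call the result $\hat\chi$. Let $\hat P$ be the set obtained by applying (a) and (b) and letting each pair of type (c) range over the path from $(u+w,0)$ through $(0,0)$ to $(0,u+w)$. This is a connected subset of $\mathcal C$ containing every value of $\hat\chi$. Since $G^TH\le t$, we have

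$$
\hat P\subset B\big(\chi,C(s'+\sqrt t)\big),\qquad \|\mathbb E\hat\chi-\chi\|\le Ct/s',\qquad \mathbb E\|\hat\chi-\chi\|^2\le Ct. \tag{2.2}
$$

By Taylor's theorem, a map with bounded first and second derivatives on the cube preserves (2.2), with a larger constant. We apply this fact to $\Phi$, expressed in the chart, and call the new constant $C_1$. We may assume that $C_1\ge1/\epsilon$. The choices $\tau=4C_1^2t$ and $s'=s/(2C_1)$ then satisfy Definition 2.1. $\square$

The next result, which is proved in Appendix A, says that few points outside a tame set can be rounded into it.

**PROPOSITION 2.3.** *Consider a definable family of compact subsets of a fixed ball in $\mathbb R^d$, $d\ge2$. There is $C$ such that every member $\Omega$ has the following properties.*

*(a) For each $s\in(0,1]$ there is a set $U_s$, a union of at most $Cs^{2-d}$ balls of radius $Cs$, such that for every $\tau\in(0,1]$, every $\tau$-roundable point $y\notin U_s$ satisfies $\operatorname{dist}(y,\Omega)\le C\tau/s$.*

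*(b) For $\tau\in(0,1/2]$, the $\tau$-roundable points outside $\Omega$ lie in a set of volume at most $C\tau\log(1/\tau)$.*

## 3. Properties of Reg($t$).

We estimate the error in the optimal value first, and then the errors in the solutions of the two stages.

### 3.1. Estimating the Error in the Optimal Value.

**THEOREM 3.1.** *Suppose that Assumptions 1–3 hold. Then for all small $t>0$ and all $\theta\in\Theta$,*

$$
0\le\int_W\big(v_0(\theta,\omega)-v_t(\theta,\omega)\big)\,d\omega\le Ct\log(1/t). \tag{3.1}
$$

*Consequently, $0\le Q_0-Q_t\le Ct\log(1/t)$ on $\Theta$, and the same bounds hold for $\min Q_0-\min Q_t$.*

*Proof.* Apply Lemma 2.2 with $\Phi=(\omega,f)$ and $d=k+1$, and set

$$
\Omega_\theta\stackrel{\rm def}{=}\Phi(X_\theta)+\big(\{0\}\times[0,\Delta]\big). \tag{3.2}
$$

These sets form a definable family of compact subsets of a fixed ball. Every $(\omega,\ell)\in\Omega_\theta$ satisfies $v_0(\theta,\omega)\le\ell$.

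The integral in (3.1) is the volume of

$$
A_{\theta,t}\stackrel{\rm def}{=}\{(\omega,\ell):\ \omega\in W,\ v_t(\theta,\omega)\le\ell<v_0(\theta,\omega)\},
$$

a set that is disjoint from $\Omega_\theta$. Let $(\omega,\ell)\in A_{\theta,t}$. Since $\ell<\bar f$, Reg($t$) has a feasible point with $\underline f\le f\le\ell$. This point lies in $\mathcal F_{mt}$, so $(\omega,f)$ is $Ct$-roundable into $\Phi(X_\theta)$. Translating by $\ell-f\in[0,\Delta]$ in the last coordinate, we see that $(\omega,\ell)$ is $Ct$-roundable into $\Omega_\theta$. Proposition 2.3(b) now gives (3.1). The other claims follow because $p$ is bounded. $\square$

Taking $f=0$ and $\bar f=1$, we find that the probability that Reg($t$) is feasible while (1.1) is infeasible is $O(t\log(1/t))$.

We record a related estimate for later use. Suppose that Assumption 4 also holds, and let $y=(\omega,f)$ come from a point of $\mathcal F_t$. Comparing $y$ with a nearest point of $\Omega_\theta$ gives

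$$
v_0(\theta,\omega)-f\le(1+L)\operatorname{dist}(y,\Omega_\theta)\le C\sqrt t. \tag{3.3}
$$

The next two examples show that Theorem 3.1 is sharp. In all examples, $\bar f=1$.

**EXAMPLE 1.** Let $\omega$ be uniform on $[-1,1]$, and consider

$$
\min\ -x\quad\text{subject to}\quad x\le2,\quad 0\le x\perp x-\omega\ge0.
$$

Assumptions 1–4 hold. The point $x=\max(\omega,0)+u$, with $u\ge0$, improves the objective by $u$ and has $GH=u(u+|\omega|)$. Hence

$$
v_0-v_t=\tfrac12\big(\sqrt{\omega^2+4t}-|\omega|\big),\qquad \mathbb E[v_0-v_t]=\tfrac12t\log(1/t)+O(t).
$$

**EXAMPLE 2.** Let $\omega$ be uniform on $[0,1]^2$, with $G=\omega_1$, $H=\omega_2$, $f=0$, and no decision variables. Assumptions 1–3 hold, and $\mathbb E[v_0-v_t]$ is exactly the area $t(1+\log(1/t))$ of the relaxed region.

Neither Assumption 2 nor Assumption 3 can be omitted.

**EXAMPLE 3.** Replace $\omega$ by $\omega^K$ in the constraint of Example 1, where $K\ge2$ is an integer. Assumptions 1, 3, and 4 hold, and every scenario $\omega\ne0$ satisfies the hypotheses of the $O(t)$ estimate [15, Theorem 3.3]. Assumption 2 fails only at $\omega=0$. The error is at least $\sqrt t/2$ when $|\omega|^K\le\sqrt t$, so its expectation is at least $\frac12t^{1/2+1/(2K)}$.

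**EXAMPLE 4.** In Example 2, take $H=\omega_2-z$ and $Z=\{0\}\cup\{j^{-\alpha}:j=1,2,\dots\}$, with $\alpha>0$. Assumptions 1 and 2 hold. The MPEC is infeasible with probability one, whereas Reg($t$) is feasible whenever $\omega_2\in Z+[0,t]$. This set contains an interval in $[0,1]$ whose length is of order $t^{\alpha/(1+\alpha)}$.

### 3.2. First-Stage Solutions.

Let $\Theta^*$ be the solution set of (1.2), and let $\theta(t)$ be any minimizer of $Q_t$. Minimizers exist because these functions are lower semicontinuous. We combine Theorem 3.1 with a standard perturbation argument [2, Proposition 4.32].

**COROLLARY 3.2.** *Suppose that Assumptions 1–3 hold, and that for some $\sigma>0$ we have $Q_0(\theta)\ge\min Q_0+\sigma\operatorname{dist}(\theta,\Theta^*)^2$ on $\Theta$.*

*(a) We have $\operatorname{dist}(\theta(t),\Theta^*)=O((t\log(1/t))^{1/2})$.*

*(b) Suppose also that (1.1) depends on $(\theta,\omega)$ only through $\omega+T(\theta)$, where $T$ is Lipschitz, and that $p$ is Lipschitz on $\mathbb R^k$. Then $\operatorname{dist}(\theta(t),\Theta^*)=O(t\log(1/t))$.*

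*Proof.* Let $D_t=Q_0-Q_t$, and let $\theta^*\in\Theta^*$ be nearest to $\theta(t)$. Since $Q_t(\theta(t))\le Q_t(\theta^*)$, we have

$$
\sigma\|\theta(t)-\theta^*\|^2\le D_t(\theta(t))-D_t(\theta^*), \tag{3.4}
$$

which proves (a). For (b), write $v_0-v_t=e_t(\omega+T(\theta))$. The right-hand side of (3.4) equals

$$
\int e_t(u)\,\big[p(u-T(\theta(t)))-p(u-T(\theta^*))\big]\,du.
$$

The bracket is at most $C\|\theta(t)-\theta^*\|$ in absolute value. It vanishes outside the sets $W+T(\theta(t))$ and $W+T(\theta^*)$, on each of which (3.1) bounds the integral of $e_t$. $\square$

The estimate in (b) is attained. In Example 1, replace $\omega$ by $\omega+\theta$ in the constraint, with $|\theta|\le1/4$. Take a Lipschitz density that has constant slope $a\ne0$ on $[-1/2,1/2]$, and choose $f_1$ so that $Q_0=\theta^2$. Then $D_t'(\theta)=-a\,t\log(1/t)+O(t)$ uniformly, so $|\theta(t)|$ has order $t\log(1/t)$.

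### 3.3. Second-Stage Solutions.

We now estimate the distance between solutions without a growth condition. Randomness in the costs takes its place.

**THEOREM 3.3.** *Suppose that Assumptions 1–4 hold and that $v_0<\bar f$ on $\Theta\times W$. Suppose that $\omega=(\eta,c)$, where the scalar $c$ appears only in the objective, and that $f=f_0+c\phi$ with $f_0$ and $\phi$ independent of $c$. Let $\phi_t$ be the value of $\phi$ at any global solution of* Reg($t$). *Then*

$$
\sup_{\theta\in\Theta}\ \mathbb E\,|\phi_t-\phi_0|=O(t^{3/4}).
$$

*In particular, if each component of $(x,z)$ has its own cost coefficient among the components of $\omega$, appearing nowhere else, then the global solutions satisfy*

$$
\mathbb E\,\|(x(t),z(t))-(x(0),z(0))\|=O(t^{3/4}).
$$

*Proof.* We reduce the claim to an estimate for the worst value of $c$, and then apply the rounding along a selection of that value. We suppress $\theta$ and write $W=W'\times J$.

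For fixed $\eta$, the function $v_t(\eta,\cdot)$ is the minimum of a compact family of affine functions. It is therefore concave and Lipschitz, and $\phi_t=\partial_cv_t$ wherever it is differentiable in the interior of $J$. By (T3),

$$
\int_J|\phi_t-\phi_0|\,dc\le C\,M_t(\eta),\qquad M_t(\eta)\stackrel{\rm def}{=}\max_{c\in J}\,(v_0-v_t)(\eta,c). \tag{3.5}
$$

Let $\hat c(\eta)$ be the smallest maximizer, and set $\hat v(\eta)=v_0(\eta,\hat c(\eta))$. These functions belong to uniformly bounded definable families indexed by $(t,\theta)$. By Lemma A.1, for each $s\in(0,1]$ there is a set $E_s\subset W'$ of measure at most $Cs$ with the following property. If $\eta\notin E_s$, then $B(\eta,s)\subset W'$, and on this ball $\hat c$ and $\hat v$ are $C^2$, with gradients bounded by $1/s$ and Hessians bounded by $1/s^2$.

Fix $\eta\in W'\setminus E_s$, and take a global solution of Reg($t$) for the scenario $(\eta,\hat c(\eta))$. Let $y$ be its image under $\Phi=(\eta,f_0,\phi)$. By Lemma 2.2, $y$ is $\tau$-roundable into $\Phi(X_\theta)$, with $\tau=Ct$. On $B(y,s)$, define

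$$
\psi(\tilde\eta,a,b)=a+\hat c(\tilde\eta)\,b-\hat v(\tilde\eta).
$$

The constraints do not involve $c$, so $\psi\ge0$ on $\Phi(X_\theta)\cap B(y,s)$. We also have

$$
\psi(y)=-M_t(\eta),\qquad \|\nabla\psi\|\le C/s,\qquad \|\nabla^2\psi\|\le C/s^2.
$$

For $s\ge\sqrt\tau$, Taylor's theorem and (2.1) give

$$
0\le\mathbb E\,\psi(Y)\le-M_t(\eta)+C_2t/s^2
$$

for some constant $C_2$.

Setting $u=C_2t/s^2$, we conclude that $\{M_t>u\}$ has measure at most $C\sqrt{t/u}$, for all $u$ between $C_2t$ and a positive constant. By (3.3), we also have $M_t\le C\sqrt t$ everywhere. Therefore

$$
\int_{W'}M_t\,d\eta\le Ct+C\int_0^{C\sqrt t}\sqrt{t/u}\,du=O(t^{3/4}).
$$

The result follows from (3.5) and the boundedness of $p$. $\square$

No larger exponent is valid under these assumptions, even for polynomial data.

**EXAMPLE 5.** Let $K\ge8$ be an integer, let $(\eta,c)$ be uniform on $[0,1]^2$, and write $S=z^K-\eta$. Consider

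$$
\min\ z^2-2cz-(2x-S)\quad\text{subject to}\quad z\in[0,\tfrac12],\quad x\le2,\quad 0\le x\perp x-S\ge0.
$$

The hypotheses of Theorem 3.3 hold with $\phi=-2z$. Eliminating $x$ gives

$$
v_t+c^2=\min_{0\le z\le1/2}\ \Big[(z-c)^2-\sqrt{S^2+4t}\Big].
$$

Let $t$ be small, and suppose that $\eta\le(2\sqrt t/K^2)^{K/(2K-2)}$.

Consider first $c=\eta^{1/K}$. The choice $z=c$ gives $v_t+c^2\le-2\sqrt t$. The second derivative of $z^K$ is at most $1$ on $[0,1/2]$, so

$$
|S|\le Kc^{K-1}|z-c|+\tfrac12(z-c)^2.
$$

Hence $v_0+c^2\ge-\frac12K^2c^{2K-2}\ge-\sqrt t$, and $v_0-v_t\ge\sqrt t$.

At $c=1$, the expression in brackets is decreasing in $z$. Both problems are then solved by $z=1/2$, and $v_0-v_t=O(t)$.

Since $|\partial_c(v_0-v_t)|=2|z(t)-z(0)|$ almost everywhere, we obtain $\int_0^1|z(t)-z(0)|\,dc\ge\sqrt t/4$ for these $\eta$. Integration over $\eta$ shows that $\mathbb E|z(t)-z(0)|$ is at least a positive multiple of $t^{3/4+1/(4K-4)}$. This exponent tends to $3/4$ as $K\to\infty$.

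### 3.4. Sampled Problems and Smooth Data.

Replacing the expectation in (1.2) by an average over $N$ scenarios produces one MPEC with $Nm$ complementarity constraints. The next result bounds the expected regularization error in its optimal value, with a constant independent of $N$.

**COROLLARY 3.4.** *Suppose that Assumptions 1–3 hold, and let $\omega^1,\dots,\omega^N$, $N\ge2$, be independent copies of $\omega$. Then*

$$
\mathbb E\ \sup_{\theta\in\Theta}\ \frac1N\sum_{j=1}^N(v_0-v_t)(\theta,\omega^j)\le C\Big(t\log(1/t)+\frac{\log N}{N}\Big).
$$

*Proof.* Attach to each $\omega^j$ an independent level $\ell^j$, uniform on $[\underline f,\bar f]$. Let $\mu$ be the law of $(\omega^j,\ell^j)$ and $\mu_N$ the empirical measure. The average in the statement is $\Delta$ times the conditional expectation of $\mu_N(A_{\theta,t})$ given the scenarios. It therefore suffices to bound $\mathbb E\sup_\theta\mu_N(A_{\theta,t})$.

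The sets $A_{\theta,t}$ form a definable family, so the number $\Pi(N)$ of subsets that they can cut from $N$ points grows polynomially [5, Chapter 5]. The relative deviation inequality [3, Theorem 5.1] states that, with probability at least $1-\delta$, all these sets satisfy

$$
\mu_N(A)-\mu(A)\le2\sqrt{\mu_N(A)\,\log(4\Pi(2N)/\delta)/N}.
$$

This implies that $\mu_N(A)\le2\mu(A)+4\log(4\Pi(2N)/\delta)/N$. Take $\delta=1/N$ and apply Theorem 3.1. $\square$

When there is no set $Z$, smoothness can replace tameness at a small cost in the rate.

**THEOREM 3.5.** *Suppose that $z$ is absent and that Assumptions 1 and 2 hold. Suppose that the data have derivatives of all orders in $(x,\omega)$, continuous in all arguments. Then $\sup_\theta\mathbb E[v_0-v_t]=O(t^{1-\alpha})$ for every $\alpha>0$.*

*Proof.* Fix an integer $\nu\ge2$, and set $b=t^{1/\nu}$. We use $\Phi=(\omega,f)$, the sets (3.2), and the charts of Lemma 2.2, and we regard $\Phi$ as a function of $\chi$. Divide each chart into $O(b^{-n-k})$ cubes $I$ of side at most $b$. Let $I'$ be the intersection of the chart with the concentric cube of side $Cb$. Since $\sqrt t\le b$, we can choose $C$ so that $\hat P\subset I'$ in (2.2) whenever $\chi\in I$ represents a point of $\mathcal F_{mt}$ and $s'\le b$.

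Let $\Phi_I$ be the Taylor polynomial of degree $\nu-1$ of $\Phi$ at the center of $I$. Its coefficients are uniformly bounded, and $\|\Phi-\Phi_I\|\le C_3t$ on $I'$ for some constant $C_3$. The sets

$$
\Omega_I=\Phi_I(\mathcal C\cap I')+\big(\{0\}\times[0,\Delta]\big)
$$

belong to one semialgebraic family of compact subsets of a fixed ball.

We repeat the proofs of Lemma 2.2 and Theorem 3.1, mapping the rounded points by $\Phi_I$ and using $s'=\min(s/(2C_1),b)\ge bs/(2C_1)$. Replacing $\Phi$ by $\Phi_I$ moves these points by $O(t)$. It follows that every point of $A_{\theta,t}$ is $(Ct/b)$-roundable into some $\Omega_I$. By Proposition 2.3(b), for each $I$ the roundable points outside $\Omega_I$ occupy a volume $O((t/b)\log(1/t))$.

We claim that $\Omega_I\setminus\Omega_\theta$ has volume $O(t)$. Choose a semialgebraic selection $y\mapsto(\chi(y),r(y))\in(\mathcal C\cap I')\times[0,\Delta]$ such that $y=\Phi_I(\chi(y))+(0,r(y))$ on $\Omega_I$. It is continuous outside a closed set $S_I$ of dimension at most $k$, which we take to contain $\partial\Omega_I$. These choices can be made uniformly in the family.

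Let $y\in\Omega_I$ be farther than $C_3t$ from $S_I$. The map

$$
\Lambda(y')=\Phi(\chi(y'))+(0,r(y'))
$$

is continuous on $B(y,C_3t)$, takes values in $\Omega_\theta$, and moves points by at most $C_3t$. By Brouwer's theorem, the map $y'\mapsto y+y'-\Lambda(y')$ has a fixed point in this ball, so $y\in\Omega_\theta$. The claim follows by applying (T2) to $S_I$.

Since $A_{\theta,t}$ is disjoint from $\Omega_\theta$, summation over the cubes bounds its volume by $O(t^{1-(n+k+1)/\nu}\log(1/t))$. The result follows by taking $\nu$ large. $\square$

## 4. Properties of PF($\rho$).

With a continuum of scenarios, there may be no penalty parameter that is exact for almost all of them. We estimate the resulting error.

**THEOREM 4.1.** *Suppose that Assumptions 1–3 hold. Then the following estimates are uniform in $\theta$.*

*(a) We have $\mathbb E[v_0-v^{\rm PF}_\rho]=O(\rho^{-1}\log\rho)$.*

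*(b) If Assumption 4 also holds, then*

$$
\operatorname{Prob}\big(v^{\rm PF}_\rho<v_0\big)=O(\rho^{-1}),\qquad \mathbb E\big[v_0-v^{\rm PF}_\rho\big]=O(\rho^{-2}).
$$

*Proof.* Any feasible point of PF($\rho$) with penalized objective below $\bar f$ has $G^TH\le\Delta/\rho$. Hence $v_{\Delta/\rho}\le v^{\rm PF}_\rho\le v_0$, and (a) follows from Theorem 3.1.

For (b), consider a feasible point of PF($\rho$) with $f+\rho t<v_0(\theta,\omega)$, where $t=G^TH$. Then $0<t\le\Delta/\rho$, and (3.3) gives

$$
v_0-f-\rho t\le C\sqrt t-\rho t\le C^2/(4\rho).
$$

Thus $v_0-v^{\rm PF}_\rho=O(1/\rho)$ in every scenario.

Now apply Proposition 2.3(a) to $\Omega_\theta$, with $d=k+1$. The projection of $U_s$ onto the $\omega$-space has measure at most $Cs^{1-k}s^k=Cs$. If $\omega$ lies outside this projection, the first inequality of (3.3) yields

$$
\rho t<v_0-f\le C_4t/s
$$

for some constant $C_4$. This is impossible when $s=C_4/\rho$. The scenarios with $v^{\rm PF}_\rho<v_0$ therefore have probability $O(1/\rho)$. Multiplying the two bounds completes the proof. $\square$

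All three estimates are attained. In Example 1, for $\rho\ge1$,

$$
v_0-v^{\rm PF}_\rho=\frac{\max(1-\rho|\omega|,0)^2}{4\rho}.
$$

This quantity is positive with probability $1/\rho$ and has mean $1/(12\rho^2)$. The penalty is exact for all of $N$ sampled scenarios with probability $(1-1/\rho)^N$, so $\rho$ must grow in proportion to $N$ to retain exactness.

In Example 2, the error is at least $1/2$ when $\omega_1\omega_2\le1/(2\rho)$. This event has probability of order $\rho^{-1}\log\rho$.

## 5. Alternative Regularized Formulations.

### 5.1. Aggregated Constraints.

The formulation RegComp($t$) of [15, 16] uses the single constraint $G^TH\le t$. Its capped value $v_t^{\rm C}$ satisfies $v_t\le v^{\rm C}_t\le v_{t/m}$, so Theorem 3.1 holds for it as well.

Aggregation across scenarios is different. The constraint $\mathbb E\,G^TH\le t$ lets the optimizer spend the violation where it is most profitable. The resulting value is

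$$
V_t(\theta)\stackrel{\rm def}{=}\inf\big\{\mathbb E\,v^{\rm C}_{r(\omega)}(\theta,\omega):\ r\ge0\text{ measurable},\ \mathbb E\,r\le t\big\}.
$$

**COROLLARY 5.1.** *Under Assumptions 1–3, we have $\mathbb Ev_0-V_t=O((t\log(1/t))^{1/2})$ uniformly in $\theta$. If Assumption 4 also holds, the estimate improves to $O(t^{2/3})$.*

*Proof.* Since $v^{\rm C}_r+\rho r\ge v^{\rm PF}_\rho$, we have

$$
\mathbb Ev_0-V_t\le\mathbb E[v_0-v^{\rm PF}_\rho]+\rho t.
$$

Apply Theorem 4.1 with $\rho=(\log(1/t)/t)^{1/2}$ and with $\rho=t^{-1/3}$, respectively. $\square$

Both estimates are attained. In Example 1, take $u=t^{1/3}$ when $|\omega|\le t^{1/3}/2$, and $u=0$ otherwise. This choice gains $t^{2/3}/2$ and has $\mathbb E\,GH\le3t/4$.

In Example 2, accept the scenarios with $\omega_1\omega_2\le u$, where $u=(t/\log(1/t))^{1/2}$. The expected violation is at most $u^2(1+\log(1/u))$, which is below $t$ for small $t$. The gain is $u(1+\log(1/u))$, which has order $(t\log(1/t))^{1/2}$.

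### 5.2. Equality Constraints.

Theorem 3.1 does not extend to the smoothing RegEq($t$) of [15], in which $G_iH_i=t$. The problem of minimizing $x_1+x_2$ subject to $x_1,x_2\le1$ and $0\le x_1\perp x_2\ge0$ satisfies Assumptions 1–4. Smoothing raises its optimal value by $2\sqrt t$ in every scenario.

## 6. Conclusions.

For bounded, tame stochastic MPECs that satisfy the joint LICQ, the Scholtes regularization has expected value error $O(t\log(1/t))$, however degenerate the individual scenarios may be. The same argument gives sharp rates for penalization and aggregation. With Lipschitz values, solvable scenarios, and random costs, it also gives the optimal exponent $3/4$ for second-stage solutions.

Our estimates concern global optima. They limit how far any relaxed feasible policy can undercut the true optimal value, but they do not describe the stationary points that a local solver may find. The constants depend on the complexity of the second stage and are not explicit. It would be useful to identify classes for which they grow only polynomially with its dimension. We also do not know whether Assumption 4 can be removed from Theorem 3.3.

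## Appendix A. Estimates for Definable Sets and Functions.

*Proof of Proposition 2.3.* We first cover the places where the boundary of $\Omega$ is irregular at scale $s$. We then estimate distances away from these places, and finally sum over scales.

Let $\Sigma=\partial\Omega$, and let $\Sigma_0$ be the closed set of points of $\Sigma$ near which $\Sigma$ is not a $C^2$ hypersurface. By (T1), $\dim\Sigma\le d-1$ and $\dim\Sigma_0\le d-2$. On $\Sigma\setminus\Sigma_0$, let $\pm\mathbf n$ be the unit normals and $\kappa$ the largest absolute principal curvature. Set $\gamma=1/(2\sqrt d)$ and

$$
\Gamma^j=\{\sigma\in\Sigma\setminus\Sigma_0:|\mathbf n_j(\sigma)|>\gamma\},\qquad \Gamma^j_s=\{\sigma\in\Gamma^j:\kappa(\sigma)>1/s\}.
$$

The sets $\Gamma^1,\dots,\Gamma^d$ cover $\Sigma\setminus\Sigma_0$. All the sets just defined form definable families.

Let $\pi$ delete the $j$th coordinate. Locally, $\Gamma^j$ is a graph $y_j=\beta(\pi y)$. The formula for the second fundamental form of a graph gives

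$$
\sqrt{1+\|\nabla\beta\|^2}<1/\gamma,\qquad \kappa\le\|\nabla^2\beta\|\le\gamma^{-3}\kappa. \tag{A.1}
$$

We use the following extension property.

**(E)** *If $A$ is relatively open in $\Gamma^j$, $\sigma\in A$, and $B(\sigma,r)$ misses $\operatorname{fr}A$, then $A\cap B(\sigma,r)$ contains a $C^2$ graph through $\sigma$ over the open ball of radius $\gamma r$ about $\pi\sigma$.*

Indeed, $A\cap B(\sigma,r)$ is compact, and $\pi$ is a local diffeomorphism on $A$ whose local inverses stretch lengths by less than $1/\gamma$. Each radial segment of length less than $\gamma r$ therefore has a unique lift starting at $\sigma$, and these lifts form the graph.

*Step 1: Construction of $U_s$.* A line parallel to the $j$th axis meets $\Gamma^j$ in a discrete set, whose cardinality is bounded by (T1). Ordering these points expresses $\Gamma^j$, apart from a set of dimension at most $d-2$, as a bounded number of definable $C^2$ graphs. We apply (T3) to the partial derivatives of the graph functions and use (A.1) to obtain $\int_{\Gamma^j}\kappa\le C$. Hence $\Gamma^j_s$ has area at most $Cs$.

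If $\sigma\in\Gamma^j_s$ is farther than $s$ from $\operatorname{fr}\Gamma^j_s$, then (E) shows that $\Gamma^j_s\cap B(\sigma,s)$ has area at least $s^{d-1}/C$. A maximal $2s$-separated set of such points thus has at most $Cs^{2-d}$ elements. The sets $\Sigma_0$, $\operatorname{fr}\Gamma^j$, and $\operatorname{fr}\Gamma^j_s$ have dimension at most $d-2$, so (T2) covers them by $Cs^{2-d}$ balls of radius $s$. It follows that

$$
\mathcal B_s=\Sigma_0\cup\bigcup_{j=1}^d\big(\operatorname{fr}\Gamma^j\cup\Gamma^j_s\big)
$$

is covered by $Cs^{2-d}$ balls of radius $2s$. We increase each radius by $(1+3/\gamma)s$ and call the union $U_s$.

*Step 2: Proof of (a).* Let $y\notin\Omega\cup U_s$ be $\tau$-roundable. If $\sqrt\tau>\gamma^3s$, then $\operatorname{dist}(y,\Omega)\le\sqrt\tau\le\gamma^{-3}\tau/s$. We may therefore assume that $\sqrt\tau\le\gamma^3s$.

Take $P$ and $Y$ from Definition 2.1. Let $\Omega'$ be the connected component of $\Omega\cap B(y,s)$ containing $P$, and let $\sigma$ be a point of $\Omega'$ nearest to $y$. By (2.1),

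$$
0<\delta\stackrel{\rm def}{=}\|y-\sigma\|\le\sqrt\tau\le\gamma^3s.
$$

The point $\sigma$ lies in $\Sigma$, for otherwise $\Omega'$ would contain a neighborhood of it. The ball $B(\sigma,3s/\gamma)$ misses $\mathcal B_s$, so $\sigma\in\Gamma^j$ for some $j$. By (E), $\Gamma^j$ contains a graph $\beta$ through $\sigma$ over the open ball of radius $3s$ about $\pi\sigma$, and $\kappa\le1/s$ on this graph.

Near $\sigma$ the graph belongs to $\Omega'$, so $y-\sigma$ is normal to it. Define

$$
\psi(y')=\pm\big(y'_j-\beta(\pi y')\big),
$$

with the sign chosen to make $\nabla\psi(\sigma)$ a positive multiple of $y-\sigma$. This function is defined on all of $B(y,s)$, where (A.1) gives

$$
1\le\|\nabla\psi\|\le1/\gamma,\qquad\|\nabla^2\psi\|\le\gamma^{-3}/s.
$$

We claim that $\psi\le0$ on $P$. Near each point of the graph, $\Sigma$ coincides with the graph. The adjacent side $\{\psi>0\}$ therefore lies locally either inside or outside $\Omega$. The alternative is locally constant, and hence constant along the connected graph. At $\sigma$ this side lies outside $\Omega$, since otherwise $\Omega'$ would contain an initial part of the segment from $\sigma$ to $y$. Consequently, the part of $\Omega\cap B(y,s)$ on which $\psi\le0$ is relatively open as well as closed. It contains $\sigma$, so it contains $\Omega'$ and $P$, as claimed.

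Taylor expansions at $\sigma$ and at $y$, together with (2.1), now give

$$
\psi(y)\ge\delta-\frac{\delta^2}{2\gamma^3s}\ge\frac\delta2,\qquad 0\ge\mathbb E\,\psi(Y)\ge\psi(y)-\frac{\tau}{\gamma s}-\frac{\tau}{2\gamma^3s}.
$$

Hence $\operatorname{dist}(y,\Omega)\le\delta\le3\gamma^{-3}\tau/s$.

*Step 3: Proof of (b).* Let $s_i=2^{-i}$ for $i=0,\dots,i^*$, where $i^*$ is the largest index with $s_{i^*}\ge\sqrt\tau$. Let $y\notin\Omega$ be $\tau$-roundable, and note that $\operatorname{dist}(y,\Sigma)=\operatorname{dist}(y,\Omega)$. If $y$ lies in none of the sets $U_{s_i}$, then (a) with $s=1$ places it within $C\tau$ of $\Sigma$. By (T2), such points occupy a volume $O(\tau)$.

Otherwise, let $i$ be the largest index with $y\in U_{s_i}$. Then $\operatorname{dist}(y,\Sigma)\le C\tau/s_i$. This follows from (a) at scale $s_{i+1}$ if $i<i^*$, and from $\operatorname{dist}(y,\Omega)\le\sqrt\tau$ if $i=i^*$.

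We apply (T2) to $\Sigma$ with $r=\tau/s_i\le s_i$. In each ball of $U_{s_i}$, the points within $Cr$ of $\Sigma$ occupy a volume at most $Cs_i^{d-1}r$. The total for the index $i$ is therefore at most

$$
C\,s_i^{2-d}\cdot s_i^{d-1}\cdot\tau/s_i=C\tau.
$$

There are $O(\log(1/\tau))$ indices, so (b) follows. $\square$

The last lemma was used in Theorem 3.3.

**LEMMA A.1.** *Consider a uniformly bounded definable family of functions $\beta$ on a compact box $W'$. There is $C$ such that, for each $\beta$ and each $s\in(0,1]$, the following holds for all $\eta\in W'$ outside a set of measure at most $Cs$: the ball $B(\eta,s)$ lies in $W'$, and on it $\beta$ is $C^2$ with $\|\nabla\beta\|\le1/s$ and $\|\nabla^2\beta\|\le1/s^2$.*

*Proof.* The interior points near which $\beta$ is $C^2$ form an open set $O$ of full measure. Let $O_1\subset O$ be the subset where $\|\nabla\beta\|<1/s$. By (T3) and Markov's inequality, $O\setminus O_1$ has measure at most $Cs$.

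The functions $s\,\partial_i\beta$ on $O_1$ form a definable family bounded by $1$, so (T3) gives $\int_{O_1}s\|\nabla^2\beta\|\le C$. Let $O_2\subset O_1$ be the subset where $\|\nabla^2\beta\|<1/s^2$. Then $O_1\setminus O_2$ also has measure at most $Cs$. By (T2), the points within distance $s$ of $\partial O_2$ have measure at most $Cs$. Every remaining point $\eta$ of $O_2$ satisfies $B(\eta,s)\subset O_2$. $\square$
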